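# Projected Implicit Midpoint Gradient Descent: Sharp Limits on Learning-Rate Free Convergence for Bilinear Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In unconstrained bilinear zero-sum games, the implicit midpoint gradient descent (IMGD) of Xue and Bailey preserves the distance to equilibrium and has $O(1/(\eta T)+1/T)$ time-average convergence for every learning rate $\eta$. We determine how much of this survives when the iterates are projected onto compact convex strategy sets. For a payoff matrix $A$, projected IMGD keeps an $O(1/T)$ rate when $\eta\|A\|<2$, and it can fail to converge at every value of $\eta\|A\|$ above $2$. We also characterize the projected linear multistep rules that keep the $O(1/(\eta T)+1/T)$ rate for all such games, learning rates and starting values. They are the A-stable rules for which an explicit linear program has value below one. No distance-preserving rule in this class qualifies. A rule with weight $\theta\in[0,1]$ on the new gradient and $1-\theta$ on the old one qualifies exactly when $\theta>2/3$.

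## 1 Introduction

Zero-sum games are the basic model of adversarial decision-making, and gradient-based learning is a standard way to solve them. In most applications the strategies are constrained, for instance to be probability vectors. The usual practice is to design an update rule without constraints and then project each iterate onto the feasible set.

For several methods, projection preserves fast convergence. Implicit gradient descent, or the proximal point method, has $O(1/T)$ time-average convergence on compact convex sets at every learning rate (see [12]). For alternating gradient descent (AGD), Nan et al. [10, 11] proved an $O(1/T)$ rate in every normal-form game, for learning rates below a game-dependent bound.

A different source of algorithms is the Hamiltonian structure of continuous-time learning [1]. Xue and Bailey [16] used it to derive IMGD, which gives equal weight to the old and new gradients. In unconstrained games with an equilibrium, IMGD conserves energy exactly and its time-average converges for every learning rate. They propose extending it to normal-form games, where the obstacle they identify is the cost of recomputing a matrix inverse whenever the support changes. We show that there is also a dynamical obstacle, and we locate it exactly.

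### 1.1 Our Contributions

We consider bilinear zero-sum games on compact convex sets, and rules that project a fixed linear combination of strategies and gradients. We call such a rule *learning-rate free* if it has the $O(1/(\eta T)+1/T)$ guarantee for all games, learning rates and starting values (Definition 1).

- **A counterexample.** In a $4\times4$ game with a large learning rate, projected IMGD can cycle forever without playing the unique equilibrium action (Proposition 1).
- **A characterization.** A rule is learning-rate free if and only if it is A-stable and an index $\kappa$ of its gradient weights is below $1$ (Theorem 1). Every rule in the class that preserves distance in the unconstrained setting has $\kappa>1$ (Corollary 1).
- **The required implicit weight.** With weight $\theta$ on the new gradient, the threshold is $2/3$ rather than $1/2$. In normal-form games with payoffs in $[-1,1]$, the worst limiting duality gap is exactly $2(1-\theta)$ for $0\le\theta<2/3$ and is $0$ for $2/3\le\theta\le1$ (Theorem 2).
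- **The learning-rate threshold of IMGD.** Over compact convex sets, it is $2/\|A\|$ (Theorem 3).

| Method | Setting | Time-average guarantee | Learning-rate restriction |
|---|---|---|---|
| IMGD [16] | Unconstrained | $O(1/(\eta T)+1/T)$ | None |
| Projected AGD [11] | Normal form | $O(1/(\eta T))$ | Game-dependent bound |
| Projected IMGD | Compact convex | **$O(1/T)$ below the threshold** | **Sharp threshold $2/L$** |
| Weight $0\le\theta<2/3$ | Normal form | **Can fail to converge** | **Fails for all large $\eta$** |
| Weight $\theta=2/3$ | Compact convex | **$O(1/T)$, not uniformly in large $\eta$** | **None** |
| Weight $2/3<\theta<1$ | Compact convex | **$O(1/(\eta T)+1/T)$** | **None** |

*Table 1: Guarantees in bilinear zero-sum games, with $L=\|A\|$ and new results in bold. The first row bounds the gradient norm and the others bound the duality gap.*

### 1.2 Outline of Paper

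Section 2 defines the games and rules and reviews related techniques. Section 3 gives the counterexample, and Section 4 proves the characterization. Section 5 derives the consequences for energy conservation, the implicit weight and the learning rate. Section 6 discusses the scope of the results.

## 2 Preliminaries

### 2.1 Constrained Zero-Sum Games

Player $i$ chooses $x_i$ in a nonempty compact convex subset $X_i$ of a Euclidean space, and $X=X_1\times X_2$. The utilities are $u_1=-u_2=x_1^\top Ax_2+b_1^\top x_1-b_2^\top x_2$. Stacking the players' gradients gives

$$F(x)=Gx+c,\qquad G=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad c=\begin{pmatrix}b_1\\b_2\end{pmatrix}.$$

Since $G^\top=-G$, the duality gap can be written in two ways:

$$\operatorname{gap}(x)=\max_{p\in X}\langle F(x),p-x\rangle=\max_{p\in X}\langle F(p),p-x\rangle.\tag{1}$$

It vanishes exactly at Nash equilibria. We write

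$$\bar x^T=\frac1T\sum_{t=0}^{T-1}x^t,\qquad L=\|A\|=\|G\|,\qquad D=\operatorname{diam}X,\qquad R=\max_{x,y,y'\in X}\langle F(x),y-y'\rangle .$$

In a *normal-form game*, each $X_i$ is a simplex and $b_i=0$. If its payoffs lie in $[-M,M]$, then $D^2\le4$, $R\le4M$ and $\operatorname{gap}\le2M$.

Our examples are *symmetric*: $X_1=X_2=K$, $A^\top=-A$ and $b_1=b_2=b$. When both players use $y$, both see the gradient $f(y)=Ay+b$, and

$$\operatorname{gap}(y,y)=2\max_{q\in K}\langle f(y),q-y\rangle.$$

In normal form this equals $2\max_s(Ay)_s$. In these examples the two players follow the same trajectory, so we describe only one.

### 2.2 Projected Multistep Rules

Fix $k\ge1$ and real polynomials $\alpha(z)=\sum_{j=0}^k\alpha_jz^j$ and $\beta(z)=\sum_{j=0}^k\beta_jz^j$ with

$$\alpha_0=1,\qquad\alpha(1)=0,\qquad\beta(1)=1.$$

We write $\|\alpha\|_1=\sum_j|\alpha_j|$, and $\Pi_X$ for Euclidean projection. Given starting values $x^0,\dots,x^{k-1}\in X$, the *projected multistep rule* $(\alpha,\beta)$ is

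$$x^t=\Pi_X\Big(-\sum_{j=1}^k\alpha_jx^{t-j}+\eta\sum_{j=0}^k\beta_jF(x^{t-j})\Big),\qquad t\ge k.$$

Equivalently, $x^t\in X$ and

$$\Big\langle\sum_{j=0}^k\alpha_jx^{t-j}-\eta\sum_{j=0}^k\beta_jF(x^{t-j}),\ x^t-q\Big\rangle\le0\qquad\text{for all }q\in X.\tag{2}$$

The map $I-\eta\beta_0G$ is strongly monotone, so (2) has a unique solution for every $\eta>0$ [5, Theorem 2.3.3].

This class contains optimistic gradient descent, momentum methods and the *$\theta$-rule*

$$x^t=\Pi_X\big(x^{t-1}+\eta\theta F(x^t)+\eta(1-\theta)F(x^{t-1})\big),\qquad 0\le\theta\le1,$$

for which $\alpha=1-z$ and $\beta=\theta+(1-\theta)z$. The values $\theta=0$ and $\theta=1$ give explicit and implicit gradient descent. We call the case $\theta=1/2$ *projected IMGD*. In a normal-form game, while the support is unchanged, it is IMGD on the affine hull of the current face, as envisioned in [16, Section 6.2].

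The following is the constrained counterpart of the guarantee in [16, Theorem 2].

**Definition 1 (Learning-rate free).** A rule is *learning-rate free* if there is a constant $C$, depending only on the rule, such that

$$\operatorname{gap}(\bar x^T)\le\frac CT\Big(\frac{D^2}\eta+R\Big)$$

for every game, every $\eta>0$, all starting values and every $T\ge1$.

### 2.3 Multiplier Methods

A *multiplier* is a function $Z(z)=1-\sum_{l\ne0}w_lz^l$ on the unit circle, with $w_l\ge0$ for $l\in\mathbb Z\setminus\{0\}$ and finite *mass* $|w|=\sum_lw_l$. Those of mass at most one are the discrete-time multipliers of O'Shea, Zames and Falb [14, 18]. Multipliers were applied to multistep integrators by Nevanlinna and Odeh [13], to optimization algorithms by Lessard, Recht and Packard [8], and to projected minimization algorithms by Li, Lestas and Nagahara [9].

The idea that a missing multiplier yields a periodic counterexample is due to Seiler and Carrasco [15] and Kharitenko and Scherer [7], whose work is the closest to ours in method. They study the stability of one stable linear system against all slope-restricted nonlinearities. Here the linear part ranges over skew-symmetric matrices of unbounded norm and may be undamped. The nonlinearity comes from a strategy set, and the question concerns time-averages.

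## 3 Cycles of Projected IMGD

For large $\eta$, the rule plays a best response to a weighted combination of recent strategies. This gives a simple way to build trajectories. Let $e_s$ denote the pure strategy $s$.

**Lemma 1.** *In a symmetric normal-form game, let $s_0,s_1,\dots$ be a finite or infinite sequence of actions, and put $m^t=\sum_j\beta_je_{s_{t-j}}$. Suppose there is $\mu>0$ with $(Am^t)_{s_t}\ge(Am^t)_s+\mu$ for all $t\ge k$ and $s\ne s_t$. Then $(e_{s_t})$ is a trajectory for every $\eta\ge\|\alpha\|_1/\mu$.*

*Proof.* It suffices to check (2) at vertices. For $s\ne s_t$,

$$\Big\langle\sum_j\alpha_je_{s_{t-j}},e_{s_t}-e_s\Big\rangle\le\|\alpha\|_1\le\eta\mu\le\eta\langle Am^t,e_{s_t}-e_s\rangle.\qquad\square$$

We apply this to rock-paper-scissors with a fourth action $*$, a type of example familiar from evolutionary game theory [3]:

$$A_\gamma=\begin{pmatrix}0&-1&1&-\gamma\\1&0&-1&-\gamma\\-1&1&0&-\gamma\\\gamma&\gamma&\gamma&0\end{pmatrix},\qquad\gamma>0.$$

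Action $*$ beats every other action, so $(e_*,e_*)$ is the unique equilibrium.

**Proposition 1.** *Let $0\le\theta<2/3$ and $0<\gamma<1-\theta$. For every $\eta\ge2/\min\{2-3\theta,\,1-\theta-\gamma\}$, the cycle rock, paper, scissors is a trajectory of the $\theta$-rule in $A_\gamma$. Every convex combination of its iterates has gap at least $2\gamma$.*

*Proof.* Index the first three actions modulo $3$. Against $m^t=\theta e_t+(1-\theta)e_{t-1}$, the actions $t$, $t+1$, $t-1$ and $*$ earn

$$1-\theta,\qquad2\theta-1,\qquad-\theta,\qquad\gamma,$$

respectively. Lemma 1 applies with $\mu=\min\{2-3\theta,1-\theta-\gamma\}$. Action $*$ earns $\gamma$ against every mixture of the first three actions, which gives the gap. $\square$

For projected IMGD we may take $\gamma=1/4$ and any $\eta\ge8$. No reweighting of the iterates helps, including the two-step average of [16].

The failure also occurs when the equilibrium has full support. Take only three actions, with $A_{t+1,t}=-A_{t,t+1}=a_t$ and $(a_0,a_1,a_2)=(2,2,1)$. Against $(e_t+e_{t-1})/2$, the actions $t$, $t+1$, $t-1$ earn $a_{t-1}/2$, $(a_t-a_{t+1})/2$, $-a_{t-1}/2$. By Lemma 1, projected IMGD follows the same cycle for all $\eta\ge4$. Its time-average tends to the uniform strategy, whereas the unique equilibrium strategy is $(2,1,2)/5$.

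## 4 Characterizing Learning-Rate Free Rules

We now decide the question for every rule in the class. Define the *index*

$$\kappa(\beta)=\inf\big\{|w|:\ Z\text{ is a multiplier and }Z(z)\overline{\beta(z)}\text{ is real for all }|z|=1\big\},$$

with $\inf\emptyset=\infty$.

**Theorem 1.** *A projected multistep rule $(\alpha,\beta)$ is learning-rate free if and only if $\kappa(\beta)<1$ and*

$$\operatorname{Re}\big(\alpha(z)\overline{\beta(z)}\big)\ge0\qquad\text{for all }|z|=1.\tag{A}$$

When $\kappa(\beta)<1$, Lemma 3 shows that $\beta$ has no zeros in the closed unit disc. Condition (A) then says that $\operatorname{Re}(\alpha/\beta)\ge0$ on the disc, which is Dahlquist's criterion for A-stability [2].

Section 4.1 studies the index, and Section 4.2 turns multipliers into convergence rates. Sections 4.3 and 4.4 construct the hard games. Section 4.5 combines these results.

### 4.1 The Index as a Linear Program

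For an odd function $g:\mathbb Z\to\mathbb R$, put

$$h_g(l)=\sum_j\beta_j\,g(j-l).$$

In a game with payoffs $A_{s,t}=g(s-t)$, this is what action $t-l$ earns against $\sum_j\beta_je_{t-j}$.

**Lemma 2.** *The infimum defining $\kappa(\beta)$ is attained when it is finite, and*

$$\kappa(\beta)=\sup\{h_g(0):\ g\text{ is odd and finitely supported, and }h_g(l)\le1\text{ for all }l\ne0\}.$$

*Proof.* The function $Z\bar\beta$ is real exactly when its Fourier coefficients form an even sequence. This holds exactly when they are orthogonal to every finitely supported odd $g$, that is, when

$$h_g(0)=\sum_{l\ne0}w_lh_g(l)\qquad\text{for every such }g.\tag{3}$$

Let $v\ge0$ be the supremum in the statement. By (3), $v\le\kappa(\beta)$.

Suppose $v<\infty$. On finitely supported sequences, $N(h)=\sup_{l\ne0}h(l)$ is nonnegative and sublinear. Scaling $g$ shows that $h_g(0)\le vN(h_g)$. By the Hahn–Banach theorem, $h_g\mapsto h_g(0)$ extends to a linear functional $\Lambda\le vN$ on all finitely supported sequences.

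Put $w_l=\Lambda(\mathbf 1_{\{l\}})$. Applying $\Lambda\le vN$ to $-\mathbf 1_{\{l\}}$, to $\mathbf 1_{\{0\}}$ and to $\mathbf 1_{[-n,n]}$ gives $w_l\ge0$, $w_0=0$ and $|w|\le v$. These weights satisfy (3). $\square$

**Lemma 3.** *If $\kappa(\beta)\le1$, then $\beta$ has no zeros in $|z|\le1$, and $\operatorname{Re}\beta>0$ on $|z|=1$.*

*Proof.* Take a multiplier of mass at most one with $Z\bar\beta$ real. Then $\operatorname{Re}Z>0$ except at zeros of $Z$. A zero $\zeta$ requires $|w|=1$ and $\zeta^l=1$ whenever $w_l>0$. Hence there are finitely many zeros, and each satisfies $Z(\zeta z)=Z(z)$ for all $z$.

The rational function $U(z)=\beta(z)/\beta(1/z)$ has modulus one on the circle, so it extends continuously to the whole circle. Wherever $Z\ne0$, it equals $Z/\bar Z\ne-1$. At a zero $\zeta$, continuity gives $U(\zeta)=U(1)=1$. Thus $U$ omits $-1$ and has winding number zero.

On the other hand, $U$ is the product of $(z-r)/\overline{(z-r)}$ over the roots $r$ of $\beta$. This factor has winding number $2$ if $|r|<1$ and $0$ if $|r|>1$. If $|r|=1$, it equals $-rz$ and has winding number $1$. So every root has $|r|>1$.

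Finally, $U\ne-1$ means that $\beta$ is never purely imaginary on the circle. Since $\beta(1)=1$, its real part is positive there. $\square$

### 4.2 Convergence from a Multiplier

We test (2) against a convex combination of a comparator and the other iterates, both past and future. Working on the time interval with the largest regret lets us use multipliers of infinite support.

**Proposition 2.** *Suppose a multiplier $Z$ has mass $|w|<1$ and*

$$\operatorname{Re}\Big[\overline{Z(z)}\big(\alpha(z)-i\omega\beta(z)\big)\Big]\ge0\qquad\text{for all }|z|=1\text{ and }\omega\in[-\eta L,\eta L].\tag{4}$$

*Then, for all starting values and all $T\ge1$,*

$$\operatorname{gap}(\bar x^T)\le\frac{2k}{(1-|w|)\,T}\Big(\frac{\|\alpha\|_1D^2}{\eta}+(\|\beta\|_1+1)R\Big).$$

*Proof.* Fix $p\in X$. For an integer interval $J\subseteq[0,T-1]$, possibly empty, put $S(J)=\sum_{t\in J}\langle F(p),p-x^t\rangle$. Let $I$ maximize $S$. By (1), it suffices to bound $S(I)$, and we may assume $I=[t_0,t_1]$ is nonempty.

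Set $y^t=x^t$ for $t\in I$ and $y^t=p$ for all other $t\in\mathbb Z$. Define

$$v^t=y^t-p,\qquad q^t=(1-|w|)p+\sum_lw_ly^{t-l}\in X,\qquad r^t=\sum_j\big(\alpha_jv^{t-j}-\eta\beta_jGv^{t-j}\big).$$

Then $y^t-q^t=v^t-\sum_lw_lv^{t-l}$. We bound from both sides the sum over $t\in\mathbb Z$ of

$$\Delta_t=\big\langle r^t-\eta\mathbf 1_I(t)F(p),\ y^t-q^t\big\rangle.$$

For the lower bound, let $\hat v(z)=\sum_tv^tz^t$. Since $G$ is real and skew-symmetric, $\eta\,\hat v^*G\hat v=i\omega(z)\|\hat v\|^2$ for a real $\omega(z)$ with $|\omega(z)|\le\eta L$. Parseval's identity and (4) give

$$\sum_t\langle r^t,y^t-q^t\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}\big[\bar Z(\alpha-i\omega\beta)\big]\,\|\hat v\|^2\,d\varphi\ge0,$$

where $z=e^{i\varphi}$. Each $I\cap(I-l)$ is an interval, so the maximality of $I$ gives

$$\sum_t\Delta_t\ge\eta\Big(S(I)-\sum_lw_l\,S\big(I\cap(I-l)\big)\Big)\ge\eta(1-|w|)S(I).$$

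For the upper bound, $\Delta_t=0$ outside $[t_0,t_1+k]$. Moreover, $\alpha(1)=0$ and $\beta(1)=1$ imply

$$r^t-\eta\mathbf 1_I(t)F(p)=\sum_j\alpha_jy^{t-j}-\eta\sum_j\beta_jF(y^{t-j})+\eta\big(1-\mathbf 1_I(t)\big)F(p).$$

If $t_0+k\le t\le t_1$, then (2) with $q=q^t$ gives $\Delta_t\le0$. At most $2k$ indices remain. For each of them, the same identity gives $\Delta_t\le\|\alpha\|_1D^2+\eta(\|\beta\|_1+1)R$. Comparing the two bounds proves the claim. $\square$

### 4.3 Hard Normal-Form Games When $\kappa\ge1$

A solution of the linear program with value above one is a generalized rock-paper-scissors game.

**Proposition 3.** *If $\kappa(\beta)>1$, there is a normal-form game with a unique equilibrium, which is pure, and a periodic sequence of other pure strategies that is a trajectory for all sufficiently large $\eta$. Every convex combination of its iterates has gap at least $2$.*

*Proof.* By Lemma 2, some finitely supported odd $g$ has $h_g(0)>1\ge h_g(l)$ for all $l\ne0$. Choose $N$ so that $h_g$ is supported in $(-N/2,N/2)$. On the actions $\mathbb Z_N\cup\{*\}$, define a skew-symmetric matrix by

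$$A_{s,t}=\sum_{n\in\mathbb Z}g(s-t+nN),\qquad A_{*,t}=1\qquad(s,t\in\mathbb Z_N).$$

Against $\sum_j\beta_je_{t-j}$, action $t-l$ earns $h_g(l)$ for $-N/2<l\le N/2$, and action $*$ earns $1$. Lemma 1 applies to $s_t=t\bmod N$ with $\mu=h_g(0)-1$. Action $*$ earns $1$ against every other action, which gives both the unique equilibrium and the gap. $\square$

At $\kappa=1$ we use long paths instead of cycles.

**Proposition 4.** *If $\kappa(\beta)=1$, there is a constant $M$ with the following property. For every $T>k$, there is a normal-form game with payoffs in $[-M,M]$ in which, for all sufficiently large $\eta$, some trajectory has $\operatorname{gap}(\bar x^T)\ge1$.*

*Proof.* First, we find a bounded optimal solution of the linear program. Let $g$ be feasible in Lemma 2, so that $h_g\le1$ everywhere. View $\beta$ as a sequence on $\mathbb Z$, and put $\check\beta_j=\beta_{-j}$. Since $g$ is odd,

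$$(\beta*g)(l)=-h_g(l)\ge-1,\qquad(\check\beta*g)(l)=h_g(-l)\le1.$$

Let $E(l)=\sigma^{|l|}$ with $0<\sigma<1$. For $|j|\le k$, the ratio $E(l-j)/E(l)$ lies in $[\sigma^k,\sigma^{-k}]$. As $\sum_j\beta_j=1$, we can fix $\sigma$ so close to $1$ that $E*\beta$ and $E*\check\beta$ are nonnegative. Both have sum $\|E\|_1$.

Convolving the first inequality with $E*\check\beta$ and the second with $E*\beta$ yields

$$\|H*g\|_\infty\le\|E\|_1,\qquad H=E*\beta*\check\beta.$$

The Fourier series with coefficients $H$ is $|\beta(z)|^2(1-\sigma^2)/|1-\sigma z|^2$. It is smooth and, by Lemma 3, nowhere zero. Its reciprocal therefore has summable coefficients, so $\|g\|_\infty\le M_0$ for a constant $M_0$ depending only on $\beta$. A pointwise subsequential limit of a maximizing sequence gives an odd $g$ with

$$\|g\|_\infty\le M_0,\qquad h_g(0)=1,\qquad h_g(l)\le1\text{ for all }l.$$

Next, we break ties. Let $d=\deg\beta$. We have $d\ge1$, because $\beta=1$ has index zero. Fix $\tau>0$ with $\tau\max_j|\beta_j|<1$. Put $\psi(d)=1+\tau\operatorname{sgn}\beta_d$, and $\psi(l)=1$ for all other $l\ge1$.

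On the actions $0,\dots,T-1$, let $P$ be skew-symmetric with $P_{s,t}=\varepsilon^t\psi(s-t)$ for $s>t$. For $k\le t<T$, put $m^t=\sum_j\beta_je_{t-j}$. As $\varepsilon\downarrow0$,

$$\varepsilon^{d-t}(Pm^t)_s\longrightarrow\begin{cases}\beta_d+\tau|\beta_d|,&s=t,\\ \beta_d,&s>t-d,\ s\ne t,\\ \beta_d-1-\tau\beta_0\operatorname{sgn}\beta_d,&s=t-d,\\ -\infty,&s<t-d.\end{cases}$$

The last case uses $\sum_{j\le d}\beta_j\psi(t-j-s)\ge1-\tau\max_j|\beta_j|>0$. We can therefore fix $\varepsilon$ so that $s=t$ uniquely maximizes $(Pm^t)_s$ for every $k\le t<T$.

Finally, add an action $*$ and define a skew-symmetric matrix by

$$A_{s,t}=g(s-t)+\delta P_{s,t},\qquad A_{*,t}=1/2.$$

For small $\delta>0$, the payoffs are bounded by $M=M_0+1$, and action $t$ is the unique best response to $m^t$. By Lemma 1, $e_0,\dots,e_{T-1}$ is a trajectory for all large $\eta$. Action $*$ earns $1/2$ against its average, so the gap is at least $1$. $\square$

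### 4.4 Planar Rotations Below an Apex

The last construction rotates around the base of a cone while both players would gain by moving to its apex. Rotating counterexamples were used for the heavy-ball method in [6].

**Lemma 4.** *Let $|z|=1$, $\omega\in\mathbb R$, $\eta>0$ and $\nu=i\eta\omega\beta(z)-\alpha(z)$. Suppose $\lambda=\operatorname{Re}\nu>0$ and $\operatorname{Re}(\nu z^l)\le\lambda$ for all $l\in\mathbb Z$. Then some game with $X_i\subset\mathbb R^3$ and $L=|\omega|$ has a trajectory with $\operatorname{gap}(\bar x^T)\ge2\lambda/\eta$ for all $T$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let $K$ be the closed convex hull of the points $y^t=(z^{-t},0)$, $t\in\mathbb Z$, and the apex $(0,1)$. Take the symmetric game with $f(\xi,s)=(i\omega\xi,\lambda/\eta)$. Then

$$\eta\sum_j\beta_jf(y^{t-j})-\sum_j\alpha_jy^{t-j}=(\nu z^{-t},\lambda).$$

The inner product of this vector with $y^l$ is $\operatorname{Re}(\nu z^{l-t})\le\lambda$, with equality for $l=t$. Its inner product with the apex is $\lambda$. Hence $(y^t)$ satisfies (2). At any point $(\xi,0)\in K$, each player gains $\lambda/\eta$ by deviating to the apex. $\square$

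### 4.5 Completing the Characterization

*Proof of Theorem 1.* Suppose $\kappa(\beta)<1$ and (A) holds. Let $Z$ attain $\kappa(\beta)$. The function $\bar Z\beta$ is real, is nowhere zero by Lemma 3, and is positive at $z=1$. It is therefore positive on the circle. For every real $\omega$,

$$\operatorname{Re}\big[\bar Z(\alpha-i\omega\beta)\big]=\frac{\bar Z\beta}{|\beta|^2}\operatorname{Re}(\alpha\bar\beta)\ge0.$$

So Proposition 2 applies with $|w|=\kappa(\beta)$ for every game and every $\eta$.

Conversely, Proposition 3 rules out $\kappa(\beta)>1$. If $\kappa(\beta)=1$, Definition 1 and Proposition 4 with $\eta\ge1$ would give $1\le C(4+4M)/T$ for every $T>k$, which is impossible.

It remains to treat the case where $\kappa(\beta)<1$ and (A) fails at some $z$. By Lemma 3,

$$\lambda=-\frac{\operatorname{Re}\big(\alpha(z)\overline{\beta(z)}\big)}{\operatorname{Re}\beta(z)}>0.$$

The number $(\alpha(z)+\lambda)\overline{\beta(z)}$ is purely imaginary, so $\alpha(z)+\lambda=i\omega\beta(z)$ for a real $\omega$. Lemma 4, with $\eta=1$ and $\nu=\lambda$, gives a trajectory whose time-average has gap at least $2\lambda$ forever. $\square$

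## 5 Consequences and Sharp Thresholds

### 5.1 Energy Conservation Forces Cycles

IMGD combines exact conservation with learning-rate free convergence. No choice of coefficients, with any finite memory, keeps this combination under projection.

**Corollary 1.** *Suppose that, for arbitrarily large $\eta$, the rule without projection has a trajectory in the scalar game $u_1=x_1x_2$ that does not converge to $0$. Then $\kappa(\beta)>1$, so the projected rule cycles as in Proposition 3. In particular, this holds for every rule that preserves the distance to equilibrium in unconstrained games at all learning rates.*

*Proof.* With $\xi=x_2+ix_1$, the unprojected rule reads $\sum_j(\alpha_j-i\eta\beta_j)\xi^{t-j}=0$. A solution that does not tend to zero requires a root of $\alpha-i\eta\beta$ in $|z|\le1$. As $\eta\to\infty$, any limit point of these roots is a zero of $\beta$ in the closed disc. Lemma 3 gives $\kappa(\beta)>1$. $\square$

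### 5.2 The Implicit Weight Must Exceed Two Thirds

We next show that the range of $\theta$ in Proposition 1 and the size of its gap are both best possible.

**Theorem 2.** *The $\theta$-rule is learning-rate free if and only if $\theta>2/3$. More precisely:*

1. *If $2/3<\theta\le1$, then $\operatorname{gap}(\bar x^T)\le\dfrac{4(D^2/\eta+R)}{(3\theta-2)T}$.*
2. *If $\theta=2/3$, then $\operatorname{gap}(\bar x^T)\le\dfrac{(7+2\eta L)(D^2/\eta+R)}{T}$, and the factor $7+2\eta L$ cannot be replaced by a constant.*
3. *If $0\le\theta<2/3$, the supremum of $\limsup_T\operatorname{gap}(\bar x^T)$ over learning rates, starting points and normal-form games with payoffs in $[-1,1]$ is $2(1-\theta)$.*

*Proof.* For the $\theta$-rule, the bound in Proposition 2 is $4(D^2/\eta+R)/((1-|w|)T)$.

For the first claim, (A) holds because $\operatorname{Re}(\alpha\bar\beta)=(2\theta-1)(1-\cos\varphi)$ at $z=e^{i\varphi}$. The multiplier

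$$Z(z)=\frac{\beta(z)\big(\theta-(1-\theta)(z+z^{-1})\big)}{2\theta-1}=1-\frac{\theta(1-\theta)z^{-1}+(1-\theta)^2z^2}{2\theta-1}\tag{5}$$

makes $Z\bar\beta$ real and has mass $(1-\theta)/(2\theta-1)$. Hence $1-\kappa(\beta)\ge3\theta-2$, and the proof of Theorem 1 gives the bound.

For the second claim, put $\varepsilon=1/(4+2\eta L)\le1/4$ and define $Z$ by

$$\begin{aligned}(3+16\varepsilon)Z(z)&=(2+z)\big(|1-z|^2+6\varepsilon\big)-\varepsilon z^{-1}(1-z)^4\\&=3+16\varepsilon-(2+\varepsilon)z^{-1}-(1-4\varepsilon)z^2-\varepsilon z^3.\end{aligned}$$

This is a multiplier with $1-|w|=9/(14+3\eta L)$. For $|\omega|\le\eta L$, we have $\operatorname{Re}[\overline{(2+z)}(\alpha-i\omega\beta)]=|1-z|^2/2$ and $|\alpha-i\omega\beta|\le2+\eta L$. Therefore

$$(3+16\varepsilon)\operatorname{Re}\big[\bar Z(\alpha-i\omega\beta)\big]\ge|1-z|^4\big(\tfrac12-\varepsilon(2+\eta L)\big)=0,$$

and Proposition 2 gives the bound.

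To see that no constant suffices, take the odd $g$ with $g(1)=3$, $g(2)=-3$ and $g(l)=0$ for $l\ge3$. The values $h_g(-2),\dots,h_g(3)$ are $-2,1,1,-2,1,1$, and all others vanish. Thus $\kappa(\beta)\ge1$ by Lemma 2, and Theorem 1 applies.

For the third claim, the lower bound follows from Proposition 1 as $\gamma\uparrow1-\theta$. For the upper bound, let $m^t=\theta x^t+(1-\theta)x^{t-1}$ and $p\in X$. By (2),

$$\eta\langle F(m^t),p-x^t\rangle\le\langle x^t-x^{t-1},p-x^t\rangle\le\tfrac12\big(\|p-x^{t-1}\|^2-\|p-x^t\|^2\big).$$

Skew-symmetry gives

$$\langle F(m^t),x^t-m^t\rangle=(1-\theta)\langle F(x^{t-1}),x^t-x^{t-1}\rangle\le(1-\theta)\operatorname{gap}(x^{t-1})\le2(1-\theta).$$

Summing and using (1), the average of $m^1,\dots,m^T$ has gap at most $2(1-\theta)+D^2/(2\eta T)$. This average is within $D/T$ of $\bar x^T$, and the gap is Lipschitz. $\square$

Unlike conservation, the second-order accuracy of IMGD can be kept. Consider

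$$x^t=\Pi_X\Big(x^{t-1}+\tfrac{3\eta}4F(x^t)+\tfrac\eta4F(x^{t-2})\Big).$$

The underlying formula is a known damped variant of the trapezoidal rule, and it has order two because $\sum_jj\beta_j=1/2$. Here $\operatorname{Re}(\alpha\bar\beta)=(1-\cos\varphi)^2/2$. Replacing $z$ by $z^2$ in (5), with $\theta=3/4$, shows that $\kappa(\beta)\le1/2$. So this rule is learning-rate free.

### 5.3 The Learning-Rate Threshold of Projected IMGD

Finally, we find how large a learning rate projected IMGD tolerates. The threshold depends on the game only through $L$.

**Theorem 3.** *If $\eta L<2$, then in every game and from every starting point, projected IMGD satisfies*

$$\operatorname{gap}(\bar x^T)\le\frac{48}{(2-\eta L)\,T}\Big(\frac{D^2}\eta+R\Big).$$

*For all $\eta,L>0$ with $\eta L>2$, there is a game on two square pyramids with $\|A\|=L$ in which projected IMGD has a trajectory of period four with $\operatorname{gap}(\bar x^T)\ge L-2/\eta$ for all $T$.*

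*Proof.* For the second statement, apply Lemma 4 with $z=-i$ and $\omega=L$. Then $\nu=(\eta L/2-1)(1+i)$, and $\operatorname{Re}(\nu z^l)=\pm\operatorname{Re}\nu$ for every $l$.

For the first statement, we construct a multiplier satisfying (4). By conjugation, it suffices to consider $z=e^{i\varphi}$ with $0\le\varphi\le\pi$. A direct calculation gives

$$\operatorname{Re}\big[\bar Z(\alpha-i\omega\beta)\big]=\Big(2\sin\frac\varphi2+\omega\cos\frac\varphi2\Big)V(\varphi),\qquad V(\varphi)=\sin\frac\varphi2+\sum_lw_l\sin\big((l-\tfrac12)\varphi\big).$$

Put $\varepsilon=(2-\eta L)/3\le2/3$. The function $a\mapsto2\arctan(a/2)$ has derivative at least $1/2$ on $[0,2]$, so $2\arctan(\eta L/2)\le\pi/2-\varepsilon$. The first factor is therefore nonnegative for $\varphi\ge\pi/2-\varepsilon$. It is enough to make $V$ vanish on $[0,\pi/2-\varepsilon]$ and be nonnegative on $[0,\pi]$.

Let $Q$ be the odd $4\pi$-periodic function equal to $\max\{-\cos\varphi,0\}$ on $[0,2\pi]$. It vanishes on $[-\pi/2,\pi/2]$ and is nonnegative on $[-\pi/2,2\pi]$. With $s$ ranging over $\frac12,\frac32,\frac52,\dots$, its absolutely convergent Fourier series is

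$$Q(\varphi)=\sum_sc_s\sin s\varphi,\qquad c_s=\frac{2\sin(\pi s)\cos(\pi s/2)}{\pi(1-s^2)}.$$

In particular, $c_{1/2}>0$ and $|c_s|/c_{1/2}=3/(4(s^2-1))$ for $s\ge3/2$. Take

$$V(\varphi)=\frac{Q(\varphi+\varepsilon)+Q(\varphi-\varepsilon)}{2c_{1/2}\cos(\varepsilon/2)}=\sin\frac\varphi2+\sum_{s\ge3/2}V_s\sin s\varphi,\qquad V_s=\frac{c_s\cos s\varepsilon}{c_{1/2}\cos(\varepsilon/2)}.$$

This function has both required properties. It comes from a multiplier: for $s\ge3/2$, put $w_{1/2+s}=\max\{V_s,0\}$ and $w_{1/2-s}=\max\{-V_s,0\}$, and put $w_1=0$.

It remains to bound the mass. Expanding $\sin u$ in the orthogonal basis $(\cos su)_s$ of $L^2[0,\pi]$ gives $\frac\pi2\sin u=\sum_s\cos(su)/(1-s^2)$, with uniform convergence. Equivalently,

$$\sum_{s\ge3/2}\frac{\cos su}{s^2-1}=\frac43\cos\frac u2-\frac\pi2\sin u,\qquad0\le u\le\pi.$$

We use this at $u=0$ and $u=2\varepsilon$, together with $|\cos x|\le(3+\cos2x)/4$, to obtain

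$$|w|=\frac{3}{4\cos(\varepsilon/2)}\sum_{s\ge3/2}\frac{|\cos s\varepsilon|}{s^2-1}\le\frac{1-\frac{3\pi}{32}\sin2\varepsilon}{\cos(\varepsilon/2)}\le\frac{1-3\varepsilon/8}{1-\varepsilon/8}\le1-\frac\varepsilon4.$$

The middle inequality uses $\sin2\varepsilon\ge4\varepsilon/\pi$ and $\cos(\varepsilon/2)\ge1-\varepsilon/8$. Hence $1-|w|\ge(2-\eta L)/12$, and Proposition 2 completes the proof. $\square$

## 6 Discussion

### 6.1 Other Ways to Impose Constraints

The theorems on IMGD in [16] concern unconstrained games and are consistent with ours. Our lower bounds apply to rules whose memory consists of feasible strategies and their gradients. They do not cover rules that keep a cumulative payoff vector or another infeasible state.

Such a state can help. The fully over-relaxed proximal point iteration (compare [4]),

$$m^t=\Pi_X\big(x^t+\tfrac\eta2F(m^t)\big),\qquad x^{t+1}=2m^t-x^t,$$

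also reduces to IMGD without constraints. It satisfies $2\eta\langle F(m^t),p-m^t\rangle\le\|p-x^t\|^2-\|p-x^{t+1}\|^2$ for all $p\in X$, so the gap of its averaged midpoints tends to zero for every $\eta$. However, its iterates $x^t$ can leave $X$, and they then cannot be played.

### 6.2 Implications for Normal-Form Games

Xue and Bailey [16] suggest identifying the equilibrium support first and then switching to IMGD with a large learning rate. The three-action example in Section 3 shows that knowing the support does not by itself make this safe if the iterates are still projected. Theorems 2 and 3 give two choices that are safe from any starting point: use $\theta>2/3$, or keep $\eta<2/L$.

Our results also limit the transfer of guarantees from scalar games, which is possible in unconstrained settings [17]. The unprojected rules with $1/2<\theta<2/3$ contract in the scalar game at every learning rate, yet their projections fail in a $4\times4$ game.

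Some cases remain open. The lower bounds based on $\kappa$ hold in normal-form games, but the necessity of (A) and the lower bound in Theorem 3 use other convex sets. The learning-rate threshold on simplices could therefore exceed $2/L$. We have not treated the endpoint $\eta L=2$. For $k\ge2$, our examples choose all $k$ starting values, so they do not address a prescribed start-up procedure.

## 7 Conclusion

We characterized the projected linear multistep rules that are learning-rate free in bilinear zero-sum games on compact convex sets. In addition to A-stability, they need an index below one, and this excludes every rule in the class that preserves distance without constraints. Projected IMGD has the sharp learning-rate threshold $2/\|A\|$. Raising the weight on the new gradient restores the uniform guarantee exactly when that weight exceeds two thirds.
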